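\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\title{Counting cycles decides which 2-connected graphs of\\ binary Boolean constraints keep every ascent quasi-polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strict local search climbs a fitness landscape one improving flip at a time.
When the landscape is given by binary Boolean valued constraints, which constraint graphs keep every such ascent short, whatever the weights?
Long ascents are known on graphs that were designed to carry them: chains of gadgets and, recently, stars of gadgets.
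Here we treat an arbitrary 2-connected graph on $n\ge5$ vertices.
Let $\rho$ be its cycle rank minus the number of its triangles with vertex degrees $2,3,3$.
We prove that
(1) some weighting of the graph has an ascent of length at least $2^{\rho^{\varepsilon}}$, for a small absolute constant $\varepsilon>0$, and
(2) under every weighting, every ascent has length at most $(2\rho)^{O(\rho)}n^2$.
Hence
(3) a class of 2-connected graphs, with no closure property assumed, has only quasi-polynomial ascents if and only if $\rho$ is polylogarithmic in $n$; and
(4) \emph{every} 2-connected graph of minimum degree at least three can be weighted to have an ascent of length $2^{n^{\Omega(1)}}$.
Some graphs with large $\rho$ contain neither a long chain nor a large star.
For these we introduce a third construction, a loop of gears whose ratios almost cancel.
\end{abstract}

\section{Introduction}

Local search is often used with no control over which improving move comes next.
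This happens when the moves are made by the neurons of a Hopfield network, by the players of a potential game, or by mutations in a population.
In these settings a guarantee on the running time has to cover every sequence of improving moves.

Let $f:\{0,1\}^V\to\mathbb R$ be a \emph{fitness function}.
A \emph{flip} changes one variable, its \emph{gain} is the resulting change in $f$, and it is \emph{improving} if the gain is positive.
An \emph{ascent} is a sequence of improving flips that continues until no improving flip is left.
Cohen, Jeavons, Kaznatcheev, van Marle and Vazquez Alferez~\cite{stars} ask which features of the valued constraints that represent $f$ force all ascents to be short.
We study this question one constraint graph at a time.

\subsection{The longest ascent of a constraint graph}

A \emph{weighting} of a simple graph $G=(V,E)$ is an instance of the binary Boolean valued constraint satisfaction problem (VCSP), with fitness function
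\begin{equation}
f(x)=\sum_{v\in V}w_vx_v+\sum_{uv\in E}w_{uv}x_ux_v .
\end{equation}
We write $n=|V|$, and let $L(G)$ be the greatest length of an ascent over all weightings of $G$ and all initial assignments.

A given sequence of flips is improving when finitely many strict homogeneous inequalities hold, and every improving sequence extends to an ascent.
So $L(G)$ is the same whether weights are arbitrary reals or non-zero integers.
In particular, $L(H)\le L(G)$ for every subgraph $H$ of $G$.

We write $v\up$ and $v\dn$ for flips of $v$ to $1$ and to $0$.
In terms of the spins $s_v=2x_v-1$, the fitness is $\sum_{uv\in E}J_{uv}s_us_v$ plus an affine function, where $J_{uv}=w_{uv}/4$.
We call $uv$ \emph{satisfied} if $J_{uv}s_us_v>0$ and \emph{violated} if $J_{uv}s_us_v<0$.
A flip of $v$ changes the status of every edge of non-zero weight at $v$.

\begin{definition}[Reduced cycle rank]
A \emph{bead} of $G$ is a triangle whose vertices have degrees $2,3,3$ in $G$.
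Its vertex of degree two is its \emph{tip}.
A \emph{junction} is a vertex of degree at least three that lies in no bead.
The \emph{cycle rank} of a connected graph is $|E|-|V|+1$.
Its \emph{reduced cycle rank} $\rho(G)$ is the cycle rank minus the number of beads.
\end{definition}

\subsection{Prior bounds and constructions}

Kaznatcheev, Cohen and Jeavons~\cite{KCJ} proved that $L(G)=O(n^2)$ for trees and for graphs of maximum degree two.
Heimann, Hoang and Hougardy~\cite{HHH} gave a short proof of the latter bound.
For Max-Cut, where the affine part of the spin form is constant, Poljak~\cite{Poljak} proved a quadratic bound on all cubic graphs.
Kaznatcheev~\cite{vc} bounded steepest and random ascents in terms of the vertex cover number.
Those bounds concern particular search rules and do not cover every ascent.

On the other side, chains of gadgets give exponential longest ascents~\cite{MT,FGV,KCJ}, steepest ascents~\cite{HL} and shortest ascents~\cite{MT,MS,KV}.
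Cohen et al.~\cite{stars} discovered that long chains are unnecessary: a \emph{windmill} of triangles sharing one vertex already has an exponential ascent.

Each of these constructions chooses the graph together with the weights.
It gives information about another graph when that graph contains a large copy of the construction.
The windmill shows that chains are not the only source of long ascents, and so it raises the question of what a complete list of sources would be.

\subsection{Our contribution}

For 2-connected graphs we show that one further construction completes the list, up to a polynomial loss in the exponent.

\begin{theorem}\label{thm:main}
There are absolute constants $\varepsilon>0$ and $C$ such that every 2-connected graph $G$ with $n\ge5$ vertices and reduced cycle rank $\rho$ satisfies
\[
2^{\rho^{\varepsilon}}\ \le\ L(G)\ \le\ (2\rho)^{C\rho}\,n^2 .
\]
\end{theorem}

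We have not optimised $\varepsilon$; the proof gives $\varepsilon=1/1300$ once $\rho$ is large.
The lower bound uses three kinds of subgraph:
\begin{description}
\item[Lemma~\ref{lem:chain}:] Chains made of cycles of length at least four and of pairs of triangles;
\item[Lemma~\ref{lem:star}:] Subdivisions of windmills and of $K_{2,t}$;
\item[Theorem~\ref{thm:gear}:] Gear trains, which need neither long paths nor large degrees.
\end{description}
Two further results finish the proof:
\begin{description}
\item[Theorem~\ref{thm:lower}:] A 2-connected graph contains one of the three, of order polynomial in $\rho$;
\item[Theorem~\ref{thm:upper}:] In a 2-connected graph, beads do not contribute to the exponent.
\end{description}

Table~\ref{tab} summarises the outcome, and Section~\ref{sec:consequences} gives the consequences for classes of graphs.
All our results concern the longest ascent.
They characterise quasi-polynomial length on 2-connected graphs, but they place the boundary of polynomial length only within a polylogarithmic range of $\rho$.

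\begin{table}[h]
\centering
\begin{tabular}{l||c|c}
Constraint graph $G$ & $L(G)$ & Reference\\ \hline
any tree, or any graph of maximum degree two & $O(n^2)$ & \cite{KCJ}\\
any windmill & $2^{\Theta(n)}$ & \cite{stars}\\
any 2-connected graph with $\rho=O(1)$ & $O(n^2)$ & Theorem~\ref{thm:main}\\
any 2-connected graph with $\rho\le(\log n)^{O(1)}$ & $\le2^{(\log n)^{O(1)}}$ & Theorem~\ref{thm:main}\\
any 2-connected graph with $\rho\ge(\log n)^{\omega(1)}$ & $\ge2^{(\log n)^{\omega(1)}}$ & Theorem~\ref{thm:main}\\
any 2-connected graph of minimum degree $\ge3$ & $\ge2^{n^{\Omega(1)}}$ & Corollary~\ref{cor:mindeg}
\end{tabular}
\caption{Longest ascents for binary Boolean VCSPs. Each bound holds for every graph in its row.}
\label{tab}
\end{table}

\section{Longest ascent: chains and stars}

We first need versions of the chain and star constructions that tolerate whatever path lengths the host graph offers.

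Consider a graph with two distinct vertices, an \emph{input} $p$ and an \emph{output} $q$.
We say that it \emph{multiplies by $j$} if it has a weighting and a sequence of flips from the all-zero assignment back to itself such that $p$ flips twice, $q$ flips $2j$ times, and every flip of a variable other than $p$ is improving.

\begin{example}[Paths and cycles]\label{ex:cycle}
We use the standard simulation of a circuit by rapidly decreasing weights (compare~\cite{SY}).
Order the variables with $p$ first.
Give each $v\ne p$ a nowhere-zero affine function $\phi_v$ of its earlier neighbours, and put $f=\sum_{v\ne p}\eta^{\mathrm{pos}(v)}x_v\phi_v$.
For small $\eta>0$, the flip $v\up$ is improving when $\phi_v>0$, and $v\dn$ is improving when $\phi_v<0$.
With $\phi_v=2x_u-1$, the variable $v$ may copy $u$ whenever we choose.
So a path from $p$ to $q$ multiplies by $1$.

A cycle of length at least four multiplies by $2$, wherever $p$ and $q$ lie on it.
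This is the doubling behind the chains in~\cite{MT,KCJ}.
Let the inner vertices of both sides of the cycle copy their predecessors.

If both sides have inner vertices, let $a$ and $b$ be the last ones and put $\phi_q=2x_a-2x_b-1$.
Use the sequence
\[
p\up,\ \text{raise $a$'s side},\ q\up,\ \text{raise $b$'s side},\ q\dn,\ p\dn,\ \text{lower $b$'s side},\ q\up,\ \text{lower $a$'s side},\ q\dn .
\]
Otherwise one side is the edge $pq$ and the other has inner vertices $z_1,\dots,z_j$ with $j\ge2$.
Put $\phi_q=2x_p+2x_{z_j}-1$ and use
\[
p\up,\ q\up,\ z_1\up,\ p\dn,\ q\dn,\ z_2\up,\dots,z_j\up,\ q\up,\ z_1\dn,\dots,z_j\dn,\ q\dn .
\]
\end{example}

\begin{example}[Bowtie]\label{ex:bowtie}
A \emph{bowtie} consists of two triangles $\{p,a,c\}$ and $\{c,u,q\}$ that share only $c$.
It multiplies by $2$.
Take
\[
f=20x_a(2x_p-1)+8x_c(2x_p+2x_a-2x_u-1)+16x_u+3x_q(2x_c-1)+x_u(2x_q-1)
\]
and the sequence
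\[
p\up,\ c\up,\ q\up,\ u\up,\ c\dn,\ q\dn,\ a\up,\ c\up,\ u\dn,\ q\up,\ p\dn,\ a\dn,\ c\dn,\ q\dn .
\]
The flips of variables other than $p$ have gains $8,3,1,2,1,20,8,1,3,4,2,3$.
\end{example}

A \emph{link} is a bowtie or a cycle of length at least four, with input and output as above.
A \emph{chain} is a sequence of vertex-disjoint links, with the output of each joined to the input of the next by a path.
These paths are disjoint from one another and internally disjoint from the links.

\begin{lemma}\label{lem:chain}
If $G$ contains a chain of $k\ge1$ links, then $L(G)\ge2^k$.
\end{lemma}

\begin{proof}
Suppose two graphs multiply by $j_1$ and $j_2$, with fitness functions $f_1$ and $f_2$.
Identify the output of the first with the input of the second, and use $f_1+\eta f_2$.
Run the first sequence.
Each time the shared vertex rises and falls, interleave one run of the second sequence with these two flips.
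For small $\eta>0$ all the required flips remain improving, so the union multiplies by $j_1j_2$.

Hence the part of the chain that starts at the output $p$ of the first link multiplies by $2^{k-1}$.
To drive it, take a neighbour $z$ of $p$ in the first link and add a large multiple of $x_p(2x_z-1)-3x_z$ to the fitness.
Start with $x_z=1$.
Then $p\up,z\dn,p\dn$ are improving, and the last output flips $2^k$ times.
\end{proof}

For stars we need to lengthen certain edges.
Call an edge $uv$ of non-zero weight \emph{one-way} in a sequence of flips if every flip of $v$ makes $uv$ satisfied.

\begin{lemma}\label{lem:subdivide}
If some edges are one-way in an improving sequence of length $T$, then every graph obtained by subdividing those edges has $L\ge T$.
\end{lemma}

\begin{proof}
Let $uv$ be one-way.
By relabelling the values of $v$, assume $J=J_{uv}>0$.
Replace $Js_us_v$ by $(J+\eta)s_us_z+Js_zs_v$, where $z$ is a new variable.
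Start with $s_z=s_v$, and flip $z$ immediately before each flip of $v$.
A flip of $z$ gains $2\eta$, the gains of $u$ change by at most $2\eta$, and all other gains are unchanged.
So the sequence is improving for small $\eta>0$.
The edge $zv$ is one-way, and the other one-way edges remain so.
We can therefore repeat the step.
\end{proof}

\begin{example}[A star with two centres]\label{ex:k2t}
Consider $K_{2,4k}$ with centres $u$ and $v$.
Name the values of $(x_u,x_v)$ as $\alpha_0=00$, $\alpha_1=10$, $\alpha_2=11$, $\alpha_3=01$, with indices modulo $4$.
Let $\phi_i$ be $1$ minus the Hamming distance from $(x_u,x_v)$ to $\alpha_i$; this is an affine function.
Divide the other variables into four banks of $k$, and let $Z_i$ be the number written in binary on bank $i$.
Put
\[
f=\sum_{i=0}^3Z_i\,(\phi_i+\eta\phi_{i-1}),\qquad \eta=2^{-k-1}.
\]
The coefficient of $Z_i$ is $\eta$ at $\alpha_{i-1}$, is $1$ at $\alpha_i$, and is $-\eta$ at $\alpha_{i+1}$.

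For $0\le j\le2^k-2$, round $j$ starts at $\alpha_j$ with $Z_j=j$ and the other banks zero.
Raise the bits that make $Z_{j+1}=j+1$.
Move the centres to $\alpha_{j+1}$, which gains $1-\eta(2j+1)>0$.
Then clear bank $j$.
All these flips are improving, and there are at least $2^k-1$ of them.

A variable of bank $i$ rises only at $\alpha_{i-1}$ and falls only at the complementary state $\alpha_{i+1}$.
So each of its two edges is satisfied by both kinds of flip or violated by both.
The two gains have a positive sum, from which the affine part of the spin form cancels.
Hence at least one of the two edges is one-way.
\end{example}

\begin{lemma}\label{lem:star}
If $G$ contains a subdivision of $K_{2,t}$ or of a windmill with $t$ triangles, then $L(G)\ge2^{\lfloor t/4\rfloor}-1$.
\end{lemma}

\begin{proof}
For $K_{2,t}$, combine Example~\ref{ex:k2t} with Lemma~\ref{lem:subdivide}.

For the windmill with centre $c$ and $2k$ triangles, Cohen et al.~\cite[Theorem~4 and Table~2]{stars} give an ascent of length $10\cdot2^k-9$.
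Each triangle has a variable, named $(2,i)$ or $(3,i)$ there, that rises only when $x_c=0$, falls only when $x_c=1$, and is joined to $c$ by a negative weight.
So each triangle has a one-way edge, and Lemma~\ref{lem:subdivide} turns the triangles into cycles of any desired lengths.
\end{proof}

\section{Longest ascent: gear trains}

A chain or a windmill doubles the length of an ascent at each of many scales of weight.
Our third construction works differently.
Tokens wait on tracks that run between two trees.
The trees move them round a closed loop at fixed rational rates, much as transitions do in a Petri net.
The rates on the two halves of the loop differ by an exponentially small amount.
This mismatch is enough to make every flip improving, yet it takes exponentially long to empty a track.

A \emph{branch} of a rooted tree is a vertex together with all its descendants.
Let $A$ and $B$ be vertex-disjoint rooted trees in $G$.
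A \emph{pair} consists of a branch of $A$ and a branch of $B$.
Its \emph{cross edges} are the edges of $G$ between these two branches.
Two pairs are \emph{disjoint} if they share no vertex.

\begin{definition}[Gear train]
A \emph{gear train of order $k$} in $G$ consists of vertex-disjoint rooted trees $A$ and $B$ together with:
\begin{itemize}
\item two disjoint pairs $(A^+,B^+)$ and $(A^-,B^-)$;
\item inside each of these, $k$ disjoint pairs, called \emph{gears};
\item inside each gear, $2k^2$ disjoint pairs, each containing a \emph{track}: a path on at least $25$ vertices between the roots of its two branches, made of tree edges and one cross edge.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:gear}
For all sufficiently large $k$, a graph with a gear train of order $k$ has $L(G)\ge\lfloor2^k/(8k^2)\rfloor$.
\end{theorem}

\begin{proof}
\textbf{Choosing the ratios.}
Put $Q=k^2$.
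For large $k$ we can choose $k$ primes in $(Q,2Q]$.
The $2^k$ subset sums of their reciprocals are distinct and lie in $[0,1]$.
So two of the sums differ by at most $2^{1-k}$.
After cancelling common terms, we have disjoint sets of primes $S^+$ and $S^-$ with
\begin{equation}\label{eq:gap}
\sigma^\pm=\sum_{q\in S^\pm}\frac1q,\qquad 0<\delta:=\sigma^--\sigma^+\le2^{1-k}.
\end{equation}
Both sets are non-empty, because $\delta<1/(2Q)$.
Give each $q\in S^\pm$ its own gear $(A_q,B_q)$ inside $(A^\pm,B^\pm)$, and keep $q$ of its tracks.
Discard all other gears and tracks.

Let $a^\pm$ and $b^\pm$ be the roots of $A^\pm$ and $B^\pm$.
Let $D$ be the union of the tracks, the tree paths from their ends up to these four roots, and the tree paths from $a^-$ to $a^+$ and from $b^+$ to $b^-$.
Orient $D$ along the loop
\[
a^-\to a^+\to\text{tracks of }S^+\to b^+\to b^-\to\text{tracks of }S^-\to a^- .
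\]
Every track vertex has one in-neighbour and one out-neighbour.
Call a vertex of $D$ a \emph{switch} if it lies in some $A_q$, or if it lies in $B$ but in no $B_q$.
Call all other vertices \emph{shafts}.

\medskip\noindent\textbf{Choosing the weights.}
Begin with the following weights on the edges of $D$:
\begin{itemize}
\item an edge inside $A_q$, or the cross edge of a track of gear $q$, gets $1/q$;
\item an edge inside $B_q$ gets $j/q$, where $j$ is the number of cross edges of tracks below it;
\item any other edge of $B$ gets $1$;
\item any other edge of $A^+$ or $A^-$ gets the sum of $1/q$ over the gears below it;
\item the edges from $a^-$ to $a^+$ get $\sigma^+$.
\end{itemize}
At a switch, all incident weights are equal.
At a shaft, the total incoming weight equals the total outgoing weight, except that $a^-$ has an incoming surplus of $\delta$.

Every directed cycle passes through $a^-$.
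So we can order the vertices, starting with $a^-$, in such a way that every edge not entering $a^-$ points forward.
Multiply the weight of each edge by $(1-\eta)^i$, where $i$ is the position of its tail.
Take $\eta>0$ small enough that $a^-$ keeps a surplus.

Now every incoming weight at a switch exceeds every outgoing weight.
At a shaft, the incoming total exceeds the outgoing total.
Choose $\theta_v$ strictly inside this gap at each vertex $v$, and put
\[
f(x)=\sum_{uv\in D}w_{uv}x_ux_v-\sum_{v\in D}\theta_vx_v .
\]
All edge weights are positive, so we have two rules.
\begin{description}
\item[Rise.] The flip $v\up$ is improving if $v$ is a shaft with all in-neighbours at $1$, or a switch with some in-neighbour at $1$.
\item[Fall.] The flip $v\dn$ is improving if all in-neighbours of $v$ are at $0$ and, when $v$ is a switch, at most one out-neighbour is at $1$.
\end{description}

\noindent\textbf{Moving tokens.}
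A track $z_1\to\dots\to z_\ell$ \emph{holds $j$ tokens}, where $0\le j\le10$, if its variables at $1$ are exactly $z_{\ell-1},z_{\ell-3},\dots,z_{\ell-2j+1}$.
A token with zeros on both sides can advance by two improving flips: raise its successor, then lower its old position.
Between the operations below, every track holds tokens in this way and all other variables are $0$.

We use two operations.
An \emph{$A$-turn} selects one track in every gear.
It removes a token from each selected track of $S^-$ and adds a token to each selected track of $S^+$.
A \emph{$B$-turn} selects $q\in S^+$ and $q'\in S^-$.
It removes a token from every track of gear $q$ and adds a token to every track of gear $q'$.

If every track holds between $1$ and $9$ tokens, then any turn can be carried out by improving flips, as follows.
Advance the leading token of each source track to the last vertex of that track.
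Let $W$ be the union of the directed paths from these last vertices to the first vertices of the target tracks.
These paths are taken in $A$ for an $A$-turn and in $B$ for a $B$-turn, so $W$ is acyclic.

Consider the vertices of $W$ outside the tracks.
Each shaft among them has all its in-neighbours in $W$.
Each switch among them has exactly one in-neighbour and one out-neighbour in $W$.
Their neighbours outside $W$ are all at $0$.
So the Rise rule lets us raise the remaining vertices of $W$ in topological order.
The Fall rule then lets us lower the vertices of $W$ in topological order, leaving only the first vertices of the target tracks at $1$.
Finally, advance all tokens to their holding positions, front ones first.

\medskip\noindent\textbf{Scheduling the turns.}
For each sign, list the pairs $(jq,q)$ with $j\ge1$ and $q\in S^\pm$ in non-decreasing order of $jq$.
Let $(\tau^\pm_m,q^\pm_m)$ be the $m$th entry.
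For $\tau\ge0$, the number of entries with $jq\le\tau$ lies between $\sigma^\pm\tau-|S^\pm|$ and $\sigma^\pm\tau$.
Since $|S^\pm|\le2Q\sigma^\pm$, this gives
\[
0\le\tau_m^\pm-m/\sigma^\pm\le2Q .
\]
Put $M=\lfloor1/(4Q\delta)\rfloor$.
As $\sigma^\pm\ge1/(2Q)$, for $m\le M$ we have $0\le m/\sigma^+-m/\sigma^-\le4Q^2m\delta\le Q$.
Therefore
\begin{equation}\label{eq:sync}
|\tau^+_m-\tau^-_m|\le3Q\qquad\text{for all }m\le M .
\end{equation}

Number the tracks of gear $q$ modulo $q$, and start with five tokens on every track.
In round $\tau=1,2,\dots$, first make the $A$-turn that selects track $\tau\bmod q$ in each gear $q$.
Then make, in order, the $B$-turns $(q_m^+,q_m^-)$ for all $m$ with $\tau_m^+=\tau$.
Stop after the $M$th $B$-turn.

Consider the moment after any turn of round $\tau$, other than the final turn of the schedule.
By~\eqref{eq:sync}, in both lists the used entries have $jq\le\tau+3Q$ and the unused entries have $jq\ge\tau-3Q$.
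Since $q>Q$, the number of $B$-turns that have used gear $q$ differs from $\tau/q$ by less than $4$.
The number of $A$-turns that have used a given track of that gear differs from $\tau/q$ by less than $1$.
One kind of turn adds a token to this track and the other removes one.
So the track holds between $1$ and $9$ tokens, and the next turn is possible.

The whole schedule is thus an improving sequence.
By~\eqref{eq:gap}, its length is at least $M\ge\lfloor2^k/(8k^2)\rfloor$.
\end{proof}

\section{Lower bound: finding a star, a chain or a gear train}

A vertex of large degree will give a star, and a path through many junctions will give a chain.
When neither is present, a large reduced cycle rank will give a gear train.
We start by removing the beads.

\begin{lemma}\label{lem:beads}
Let $G$ be 2-connected with $n\ge5$.
Then its beads are pairwise disjoint.
Deleting their tips leaves a 2-connected graph with no beads and with cycle rank $\rho(G)$.
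In particular, $\rho(G)\ge1$.
\end{lemma}

\begin{proof}
Each of the two degree-three vertices of a bead has one neighbour outside the bead.
These neighbours differ, since a common one would be a cut vertex.
So no other triangle meets the bead.

At least four vertices remain after the deletion.
A path through a tip can use the opposite edge of the bead instead, so the remaining graph is 2-connected.
Each deletion lowers the cycle rank by one.
The vertices of the remaining triangles keep their degrees, so no new bead appears.
\end{proof}

\begin{lemma}\label{lem:pairing}
A tree with all degrees less than $g$ and with $j$ marked vertices has at least $(j-1)/g$ vertex-disjoint paths that each join two distinct marked vertices.
\end{lemma}

\begin{proof}
Root the tree and take a minimal branch with at least two marks.
It has at most $g$ marks.
Choose a path between two of them, delete the branch, and repeat until at most one mark is left.
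\end{proof}

\begin{lemma}\label{lem:findstar}
A 2-connected graph with a vertex of degree greater than $t^2$ contains a subdivision of $K_{2,t}$ or of a windmill with $t$ triangles.
\end{lemma}

\begin{proof}
Let $c$ be the vertex, and mark its neighbours.
Take a minimal tree in $G-c$ that contains them all, so that every leaf is marked.
If some vertex $v$ has degree at least $t$ in this tree, then there are $t$ internally disjoint paths of length at least two from $v$ to $c$.
Otherwise Lemma~\ref{lem:pairing} gives $t$ disjoint paths, each of which forms a cycle with $c$.
\end{proof}

\begin{lemma}\label{lem:findchain}
Let $g\ge1000$, and let $G$ be 2-connected with no beads and with all degrees less than $g$.
If some path $P$ contains more than $g^7$ junctions, then $G$ contains a chain of $g$ links.
\end{lemma}

\begin{proof}
A \emph{piece} is a chord of $P$, or a component of $G-V(P)$ together with its edges to $P$.
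Its \emph{attachments} are its vertices on $P$.
By 2-connectivity, every piece has at least two attachments.
An \emph{ear} is a path in a piece that meets $P$ exactly in its two ends.
The subpath of $P$ between these ends is its \emph{interval}.
An ear is \emph{long} if it forms a cycle of length at least four with its interval.

Call a piece \emph{small} if it is a chord between vertices at distance two on $P$, or a single vertex of degree two attached to consecutive vertices of $P$.
A small piece forms a triangle with its interval.

We claim that any other piece with $j$ attachments has at least $j/(4g)$ disjoint long ears.
For $j=2$ we need just one.
This is immediate unless the attachments are consecutive on $P$.
In that case the component has at least two vertices, so by 2-connectivity the two attachments have distinct neighbours in it.
This gives an ear of length at least three.
For $j\ge3$, mark every second attachment along $P$, starting with the first.
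Join the marked vertices as leaves to a spanning tree of the component.
Lemma~\ref{lem:pairing} gives at least $(\lceil j/2\rceil-1)/g\ge j/(4g)$ disjoint ears, and all of them are long.

\medskip\noindent\textbf{Case 1: at least $64g^5$ vertices are attachments of pieces that are not small.}
By the claim, there are $16g^4$ long ears that meet only at their ends.
Each meets fewer than $2g$ of these ears, counting itself.
So $8g^3$ of them are pairwise disjoint.

Among their intervals, either $2g$ are pairwise disjoint or $4g^2$ have a common point.
Disjoint intervals form cycles with their ears, and $P$ joins these cycles into a chain.

If $4g^2$ intervals have a common point, then all their left ends precede all their right ends.
Order them by left end.
By the Erd\H os--Szekeres theorem, some $2g$ of them have monotone right ends.
These ears are the rungs of a ladder whose rails are two disjoint subpaths of $P$.
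Rungs $2i-1$ and $2i$ form a cycle of length at least four with the rails.
These $g$ cycles are disjoint, and the left rail joins them into a chain.

\medskip\noindent\textbf{Case 2: there are fewer such attachments.}
Delete them, and the two ends of $P$, from $P$.
At most $64g^5$ subpaths remain.
One of them, $P'$, has at least $g^2/64-2\ge10g$ junctions.

Let $v$ be a junction of $P'$ that is not among its first two or last two vertices.
Then $v$ lies in the triangle of a small piece whose interval is contained in $P'$.
This triangle is not a bead.
So a second piece, which is also small, attaches to that interval.

If the two intervals share only one vertex, then the two triangles form a bowtie.
Otherwise the triangles share an edge, and their four vertices lie on a $4$-cycle.
In both cases we get a link whose input and output are its first and last vertices on $P$.
These are within distance four of $v$ along $P$.
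Taking every ninth such junction $v$ gives $g$ disjoint links, and $P$ joins them into a chain.
\end{proof}

For the remaining case we need to divide a pair into many smaller pairs.

\begin{lemma}\label{lem:split}
Let $h\ge2048$.
Suppose $G$ has no beads, has all degrees at most $h$, and has no path with more than $h$ junctions.
Then every pair with $t\ge h^{21}$ cross edges contains $h^3$ disjoint pairs that each have at least $t/h^{21}$ cross edges.
\end{lemma}

\begin{proof}
Put $s=t/(16h^8)\ge1$.
Let $T$ be either branch of the pair, and let $F$ be a set of at least $s$ cross edges.
Call a vertex of $T$ \emph{heavy} if its branch meets at least $s$ edges of $F$.
A \emph{cluster} is the branch of a heavy vertex that has no heavy child.
The clusters are disjoint, and each meets between $s$ and $hs$ edges of $F$.

Suppose there are $N$ clusters.
Then the heavy vertices are covered by $N$ paths from the root of $T$.
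Each such path is incident with at most $h^2+2\le2h^2$ edges that are not on it.
Every edge of $F$ either is one of these edges, or meets the branch of a non-heavy vertex that hangs from one of them.
Hence $|F|\le2h^2sN$.
So the clusters together meet at least $|F|/(2h^2)$ edges of $F$.

Apply this to the first branch, with all $t$ cross edges.
Then apply it to the second branch, with the cross edges that meet clusters of the first.
At least $t/(4h^4)$ edges are left, and each joins two clusters.
There are at most $t/s=16h^8$ clusters on each side.

Discard every pair of clusters that is joined by fewer than $t/h^{21}$ of these edges.
This loses at most $256t/h^5\le t/(8h^4)$ edges.
Take a maximal disjoint family of the remaining pairs, say of size $j$.
Its $2j$ clusters meet all the remaining edges.
So $2jhs\ge t/(8h^4)$, which gives $j\ge h^3$.
\end{proof}

A \emph{bond} of a connected graph is the set of edges between two connected parts that partition its vertices.
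We use the following theorem of Wu~\cite{Wu}, which Lemos and Oxley~\cite{LO} extended to matroids:
a loopless 2-connected multigraph whose longest cycle has $c$ edges and whose largest bond has $c^*$ edges has at most $cc^*/2$ edges.

\begin{lemma}\label{lem:findgear}
Under the assumptions of Lemma~\ref{lem:split}, if $G$ is 2-connected and has cycle rank at least $h^{89}$, then it contains a gear train of order $h$.
\end{lemma}

\begin{proof}
Suppress all vertices of degree two.
The resulting multigraph is loopless and 2-connected, has at least $h^{89}$ edges, and has no cycle longer than $h$.
By Wu's theorem it has a bond with at least $h^{88}$ edges, and hence so does $G$.
Let $A$ and $B$ be rooted spanning trees of the two sides.

Apply Lemma~\ref{lem:split} to $(A,B)$ and keep two of the pairs.
Apply it inside each of these and keep $h$ pairs.
Apply it once more inside each of those and keep $2h^2$ pairs.
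Every innermost pair has at least $h^{25}$ cross edges.
Its branch of $A$ has fewer than $h^{24}$ vertices within distance $23$ of the root of that branch.
So some cross edge leaves from a deeper vertex, and this edge gives a track.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $G$ be 2-connected with sufficiently large reduced cycle rank $\rho$, and put $g=\lfloor\rho^{1/623}\rfloor$ and $t=\lfloor\sqrt{g-1}\rfloor$.
Then $G$ contains a subdivision of $K_{2,t}$ or of a windmill with $t$ triangles, a chain of $g$ links, or a gear train of order $g^7$.
Consequently $L(G)\ge2^{\rho^{1/1300}}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:beads} we may assume that $G$ has no beads.
If some degree is at least $g$, apply Lemma~\ref{lem:findstar}.
If not, and some path has more than $g^7$ junctions, apply Lemma~\ref{lem:findchain}.
Otherwise apply Lemma~\ref{lem:findgear} with $h=g^7$, noting that $h^{89}=g^{623}\le\rho$.
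In the three cases, Lemma~\ref{lem:star}, Lemma~\ref{lem:chain} and Theorem~\ref{thm:gear} each give $L(G)\ge2^{\Omega(\sqrt g)}$.
\end{proof}

Unary weights alone show that $L(G)\ge n\ge5$.
So by decreasing $\varepsilon$ we also cover the finitely many smaller values of $\rho$.
This proves the lower bound of Theorem~\ref{thm:main}.

\section{Upper bound: beads and junctions}

We follow Poljak~\cite{Poljak} and Kaznatcheev, Cohen and Jeavons~\cite{KCJ} in replacing the weights by small ones.
We also group flips so that most terms cancel, as is done in smoothed analysis~\cite{ER}.
The additional ingredient is that a bead behaves like a vertex of degree two.

Let $G$ be 2-connected with $n\ge5$.
Fix an ascent for a weighting in which every $J_e$ is non-zero.
By Lemma~\ref{lem:beads}, the vertices are partitioned into \emph{cells}: the beads and the remaining single vertices.
An edge between different cells is \emph{external}.
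A cell is \emph{thin} if it has exactly two external edges.
The cells that are not thin are the junctions.

The successive assignments to a cell form a walk in a cube of dimension one or three.
Repeatedly cut out of this walk a closed subwalk that has no other repeated assignment.
This divides the flips of the cell into \emph{loops} of at most eight flips each, with at most seven flips left over.
For a loop and an external edge $e$, let $\nu_e$ be the number of flips in the loop that satisfy $e$, minus the number that violate it.

Over a loop, the terms of the spin form that involve only variables of the cell cancel.
So the gains of the loop sum to
\begin{equation}\label{eq:loop}
2\sum_e\nu_e|J_e|>0 .
\end{equation}
At a junction each loop has two flips, so $\nu_e\in\{0,\pm2\}$.

\begin{lemma}\label{lem:thin}
Let $e$ and $e'$ be the external edges of a thin cell, with $|J_e|\ge|J_{e'}|$.
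For each loop of the cell, one of the following holds:
\begin{enumerate}
\item $(\nu_e,\nu_{e'})$ is non-negative and non-zero;
\item $(\nu_e,\nu_{e'})=(2,-2)$ and $|J_e|>|J_{e'}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every variable flips an even number of times in a loop.
If the ends of $e$ and $e'$ in the cell each flip at most twice, then $\nu_e,\nu_{e'}\in\{0,\pm2\}$, and the claim follows from~\eqref{eq:loop}.

Otherwise the cell is a bead $\{p,q,r\}$ with tip $r$ in which, say, $p$ flips at least four times.
The loop then uses all four edges of the cube in direction $p$, and so it is a Hamiltonian cycle of the cube.
Thus $(x_q,x_r)$ travels once round the square, and $p$ flips once at each corner, alternately up and down.
For each value of $x_q$, the variable $p$ rises once and falls once.
The same holds for each value of $x_r$.

It follows that the edges $pq$ and $pr$, and the linear term of $p$, cancel from the four gains of $p$.
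These gains therefore sum to the term of~\eqref{eq:loop} for the external edge at $p$.
The other four gains must then sum to the term for the external edge at $q$.
Hence $\nu_e$ and $\nu_{e'}$ are both positive.
\end{proof}

\begin{theorem}\label{thm:upper}
A 2-connected graph with $n\ge5$ vertices and reduced cycle rank $\rho$ has
\[
L(G)\le480\rho\,\bigl((6\rho)!+1\bigr)(n+\rho)^2+7n .
\]
\end{theorem}

\begin{proof}
Contracting the beads gives a multigraph of cycle rank $\rho$.
So the number $m$ of external edges is at most $n+\rho$, and the sum of $\deg v-2$ over the junctions is $2\rho-2$.
In particular, each junction has degree at most $2\rho$, and the degrees of the junctions sum to at most $6\rho$.

\medskip\noindent\textbf{Finding small weights.}
Consider the non-negative vectors $y$, indexed by the external edges, such that
\begin{itemize}
\item $y_e\ge y_{e'}$ whenever $e$ and $e'$ are the external edges of a thin cell and $|J_e|\ge|J_{e'}|$;
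\item $\frac12\nu\cdot y\ge1$ for every loop at a junction.
\end{itemize}
By~\eqref{eq:loop}, this polyhedron contains a large multiple of $(|J_e|)_e$.
It contains no line, so it has an extreme point $y$.

Group the edges with $y_e>0$ into \emph{runs}: maximal sequences of edges of equal value in which consecutive edges meet at thin cells.
Let $k$ be the number of runs.
Suppose $z$ is constant on each run, is zero elsewhere, and satisfies $\nu\cdot z=0$ for every tight junction inequality.
Then $y\pm\lambda z$ is feasible for small $\lambda$, so $z=0$.
Hence the $k$ values on the runs are the unique solution of some $k$ tight junction equations.

It follows that every run has an edge at a junction, so $k\le6\rho$.
No run has two edges at the same junction, because that junction would be a cut vertex.
So the equations have coefficients in $\{0,\pm1\}$ and right-hand sides $1$.
By Cramer's rule, $y_e\le k!\le(6\rho)!$ for all $e$.

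\medskip\noindent\textbf{Counting loops.}
Let $i_e\in\{1,\dots,m\}$ be the rank of $|J_e|$ among the distinct magnitudes on external edges, in increasing order.
Put $\gamma=1/(4\rho m)$ and $y'_e=y_e+\gamma i_e$.
By Lemma~\ref{lem:thin}, every loop of a thin cell has $\nu\cdot y'\ge\gamma$.
Every loop at a junction has $\nu\cdot y'\ge2-4\rho\gamma m=1\ge\gamma$.

During the ascent, the flips at the ends of an edge alternately satisfy and violate it.
For an external edge, at most fourteen of these flips lie outside loops.
So the sum of $\nu_e$ over all loops is at most $15$.
The number of loops is therefore at most
\[
\frac{15}{\gamma}\sum_ey'_e\le60\rho m^2\bigl((6\rho)!+1\bigr).
\]
Each loop has at most eight flips, and at most $7n$ flips lie outside loops.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Consequences for the parameterized complexity of local search}\label{sec:consequences}

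A lower bound for a parameter such as pathwidth or treedepth says that some graph with that parameter value is hard.
Theorem~\ref{thm:main} applies to each 2-connected graph separately, so it classifies arbitrary families of them.

\begin{corollary}
Let $\mathcal G$ be any class of 2-connected graphs.
The ascents of binary Boolean VCSPs with constraint graphs in $\mathcal G$ all have length at most $2^{(\log n)^{O(1)}}$ if and only if $\rho\le(\log n)^{O(1)}$ on $\mathcal G$.
For them all to have polynomial length, it is sufficient that $\rho=O(\log n/\log\log n)$, and it is necessary that $\rho=O((\log n)^{1/\varepsilon})$.
\end{corollary}

A graph of minimum degree at least three has no beads and has at least $3n/2$ edges.
This gives the following.

\begin{corollary}\label{cor:mindeg}
Every 2-connected graph with $n\ge5$ vertices and minimum degree at least three has $L(G)\ge2^{(n/2)^\varepsilon}$.
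\end{corollary}

This covers all 3-connected graphs on at least five vertices.
It also shows that Poljak's quadratic bound for Max-Cut fails on every sufficiently large 2-connected cubic graph once general binary and unary constraints are allowed.

Three examples explain the roles of beads, of gear trains and of 2-connectivity.

\begin{example}[Beads must be discounted]
Join $k\ge3$ disjoint triangles in a ring by $k$ further edges, so that every triangle is a bead.
The cycle rank is $k+1$ but $\rho=1$, so all ascents have length $O(k^2)$.
Now contract the $k$ connecting edges.
The cycle rank does not change, but the graph contains a chain of $\lfloor k/3\rfloor$ bowties.
It therefore has an exponential ascent under some weighting.
\end{example}

\begin{example}[Chains and stars do not suffice]
Take two complete binary trees of depth $d\ge2$ and identify corresponding leaves.
This graph is 2-connected, with $n=3\cdot2^d-2$ and $\rho=2^d-1$.
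Its maximum degree is three, so it contains no large star.
Its cycles have length at most $4d$.
In a 2-connected graph the length of a longest path is at most quadratic in the length of a longest cycle~\cite{Dirac}, so every chain here has $O(\log^2n)$ links.
Lemmas~\ref{lem:chain} and~\ref{lem:star} thus give at best a quasi-polynomial ascent.
A gear train gives one of length $2^{n^{\Omega(1)}}$.
\end{example}

\begin{example}[Connectivity alone does not suffice]
Take a rooted tree whose inner vertices all have degree three and whose leaves all have depth $d$.
Replace each leaf by a $K_4$ with one edge subdivided, attached at the subdividing vertex.
The result is a connected cubic graph with $\rho=n/2+1$ and $d=O(\log n)$.
We show that all its ascents are polynomial.

Fix a weighting with non-zero edge weights, in spin form.
Call each inner tree vertex and each five-vertex end a \emph{part}.
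For each part, record the signs of the edges that touch it.
Also record which flips of its variables are improving under each assignment to the part and its neighbours.
This is a feasible system of strict homogeneous inequalities in the coefficients that involve the part.
Only finitely many such systems exist.
So each feasible one has an integer solution bounded by an absolute constant $K$.

Working down from the root, scale these solutions by positive factors so that they agree on the tree edges.
The factors lie between $K^{-d}$ and $K^d$.
In the resulting weighting, every originally improving flip gains at least $K^{-d}$, and the fitness has range $O(nK^{d+1})$.
Hence $L(G)=O(nK^{2d+1})=n^{O(1)}$.
\end{example}

For a graph that is not 2-connected, the lower bound of Theorem~\ref{thm:main} still applies to each 2-connected subgraph with at least five vertices.

\section{Conclusion}

On a 2-connected graph of binary Boolean constraints, a count of vertices, edges and beads decides whether all ascents are quasi-polynomial.
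If the reduced cycle rank is small, then no choice of weights can make any strict local search very slow.
If it is large, then the graph contains a star, a chain or a gear train, and suitable weights create a long ascent.
Gear trains show that long ascents can occur even when degrees are bounded and all paths are short.

Three questions remain.
First, complete graphs show that $\varepsilon$ cannot exceed $1/2$, but $L(G)\ge2^{\Omega(\rho)}$ might hold for 2-connected graphs of bounded degree.
Second, a classification of all graphs would have to account for how the blocks are arranged, as the windmill and our last example show.
Third, our gear trains rely on a chosen order of flips.
We do not know whether the same mechanism can also slow down steepest or random ascent.

\end{document}
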